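# On the Benefits of an Odd Number of Mini-Batches for Kernel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beugnot, Mairal and Rudi (2022) showed that kernel gradient descent, stopped when the training loss reaches a given level, ends much closer to the solution in Hilbert norm if its learning rate is nearly unstable. We ask whether this remains true when the data are split at random into $m$ mini-batches that are visited cyclically. The answer depends on the parity of $m$. Consider $n$ samples, a positive kernel whose eigenvalues decay as $l^{-a}$, a fixed $m$ and a small loss level $\alpha$. If $m$ is odd, an interval of large learning rates gives the error $(1+o(1))\alpha$, the smallest possible on the level set. If $m$ is even, every learning rate gives an error of order at least $n^{a/(a+1)}\alpha$, and this order is attained. The cause is a resonance: with an even number of batches, each sample always meets the oscillating iterate in the same phase, so the oscillation acts as label noise.

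## 1. Introduction

Two estimators with the same training loss can be at very different distances from the solution. For least squares in a reproducing kernel Hilbert space, the two quantities are

$$F(\theta)=\tfrac12\|\theta-\theta^\star\|_T^2,\qquad R(\theta)=\tfrac12\|\theta-\theta^\star\|^2. \tag{1}$$

Here $\theta^\star$ interpolates the data, $\|r\|_T^2=\langle r,Tr\rangle$, and $T$ is the empirical covariance, with eigenvalues $1=\sigma_1\ge\dots\ge\sigma_n>0$. On the level set $\{F=\alpha\}$, the error $R$ ranges from $\alpha$ to $\alpha/\sigma_n$.

Beugnot et al. (2022) proved that the learning rate $\eta$ decides which end of this range gradient descent reaches when $\alpha$ is small. For $\eta<2/(1+\sigma_n)$ it reaches the worst end. For $2/(1+\sigma_n)<\eta<2$, the iterate oscillates along the top eigenvector $e_1$ and reaches the best end. They also explain why $R$ is a good proxy for the test error in classification.

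Their analysis uses full gradients. We study the mildest departure from it: split the data once into a few large batches, and cycle through them. Every batch covariance is then close to $T$, and one might expect the number of batches to matter little. A small example suggests otherwise.

**Example 1 (Two batches and three batches).** Take two samples with features $(1,s)$ and $(1,-s)$, where $s$ is small, and put one in each batch. At $\eta=2/(1+s^2)$ each step is a reflection, so an epoch is a rotation by the angle $4\arctan s$. Just below this learning rate, the error spirals inwards and first enters the ellipse $\{F\le\alpha\}$ along its long axis, where $R$ is large. By contrast, a product of three nearly equal reflections is nearly a reflection, and keeps an eigenvector close to $e_1$.

This distinction persists for kernel methods with many samples, where it produces a new rate.

**Theorem (Informal version of the main result).** *Suppose that the kernel is positive and that $\sigma_l\asymp l^{-a}$ with $a>1$. Cycle through a fixed number $m$ of random batches, and stop at the first iterate with $F\le\alpha$. For small $\alpha$, the ratio $R/\alpha$ is as follows.*

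| Learning rate | $m$ odd | $m$ even |
|---|---|---|
| bounded away from $2$, below it | $\gtrsim n^{a}$ | $\gtrsim n^{a}$ |
| best possible | $1+o(1)$ | $\asymp n^{a/(a+1)}$ |

**Remark (Closeness of the covariances does not suffice).** The batch covariances differ from $T$ by about $n^{-1/2}$. The useful window of learning rates has width about $\sigma_n$, which is much smaller, and most of the spectrum of $T$ lies below the size of the perturbation. Neither column of the table follows from the full-batch result by continuity.

**Summary of contributions.** For odd $m$, we show that the full benefit of large learning rates survives, on a window at least as wide, up to a constant, as in the full-batch case. For even $m$, we prove a lower bound for all learning rates and a matching upper bound. We also describe the dynamics at the edge of stability: for even $m$, the training loss beats, and both its period and its peak-to-trough ratio are of order $n^{a/(a+1)}$.

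## 2. Related Work

**Directional bias of the learning rate.** Nakkiran (2020) gave a two-dimensional convex example in which large steps help, and Beugnot et al. (2022) treated full-batch descent on general quadratics. The closest results with mini-batches are those of Wu et al. (2021), who assume nearly orthogonal data, and of Luo et al. (2022), who assume a diagonally dominant Gram matrix. In both, the samples barely interact. Here all entries of the Gram matrix are comparable, and the interaction between batches determines the answer.

**Mini-batches at the edge of stability.** Following Cohen et al. (2021), the stability of stochastic gradient methods has been studied empirically (Andreyev and Beneventano, 2024) and in mean square (Mulayoff and Michaeli, 2023). Lok et al. (2024) describe the mean iterate under random reshuffling. Banman et al. (2022) exhibit a resonance between momentum and periodic covariate shift. The resonance below needs neither of these.

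**Cyclic methods.** Rosasco and Villa (2015) analyze the cyclic iteration as a regularization method. It is a block Landweber–Kaczmarz scheme, and its link with successive over-relaxation, which we use in (7), is classical (Björck and Elfving, 1979). It is well known that such iterations can have complex eigenvalues (Young, 1971; Peng and Yin, 2024; Hansen and Hochstenbach, 2026). Parity also plays a role in the Kaczmarz method with exact reflections of Shao (2023). We are not aware of earlier work relating the parity of the number of batches to the quality of the stopped estimator.

## 3. Main Result

### 3.1 Settings and notations

Let $\phi$ be the feature map, $K$ the kernel matrix of $x_1,\dots,x_n$, and $\mathcal H_n$ the span of the $\phi(x_i)$. Define $S:\mathcal H_n\to\mathbb R^n$ by $(S\theta)_i=\theta(x_i)/\sqrt n$. Then $T=S^*S$ and $G=SS^*=K/n$ share the eigenvalues $\sigma_l$, with unit eigenvectors $e_l$ and $u_l=Se_l/\sqrt{\sigma_l}$. The labels are arbitrary.

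**Assumption 1 (Kernel).** *The matrix $K$ is invertible and scaled so that $\sigma_1=1$. For some $a>1$ and $\Lambda>1$,*
$$\Lambda^{-1}\le K_{ii'}\le\Lambda\quad\text{for all }i,i',\qquad \Lambda^{-1}l^{-a}\le\sigma_l\le\Lambda l^{-a}\quad\text{for }l\le n/2.$$

For instance, the kernel $e^{-|x-x'|}$ on the grid $x_i=i/n$ satisfies this with $a=2$ after scaling (Kac et al., 1953).

**Assumption 2 (Batches).** *The integer $m\ge2$ divides $n$. The samples are split once, uniformly at random, into $m$ batches of equal size.*

Let $k(i)\in\{0,\dots,m-1\}$ be the batch of sample $i$, and let $P_k$ be the coordinate projection onto batch $k$. Batch indices are read modulo $m$. The covariance of batch $k$ is $T_k=mS^*P_kS$. With $r_t=\theta_t-\theta^\star$, the iteration and its epoch operator are

$$r_{t+1}=(I-\eta T_t)r_t,\qquad M=(I-\eta T_{m-1})\cdots(I-\eta T_0). \tag{2}$$

We call $\eta>0$ *convergent* if the spectral radius of $M$ is less than $1$. We write $\eta_c$ for the infimum of the learning rates that are not convergent.

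**Assumption 3 (Initialization).** *We have $\theta_0\in\mathcal H_n$, and $r_0$ is not orthogonal to all the left eigenvectors of $M$ whose eigenvalues have maximal modulus.*

For each $\eta$, this holds for almost every $\theta_0$. It implies that only convergent learning rates reach all level sets. For these, let $\tau$ be the first time at which $F(\theta_\tau)\le\alpha$, and define

$$\underline\Gamma(\eta)=\liminf_{\alpha\to0}\frac{R(\theta_\tau)}{\alpha},\qquad \overline\Gamma(\eta)=\limsup_{\alpha\to0}\frac{R(\theta_\tau)}{\alpha}.$$

Finally, set
$$\epsilon=\frac{2\log^2n}{\sqrt n},\qquad \lambda_\star=n^{-a/(a+1)}.$$
The positive constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(a,\Lambda,m)$.

### 3.2 The Main Theorem

**Theorem 1 (Parity decides the benefit of large learning rates).** *Under Assumptions 1–3, for $n\ge C$, the following holds with probability at least $1-C/\log n$ over the batches.*

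1. *We have $|\eta_c-2|\le5\epsilon$, and $\underline\Gamma(\eta)\ge cn^a$ for every $\eta\le2-C\epsilon$.*
2. *If $m$ is odd, every $\eta\in(\eta_c-c\sigma_n,\eta_c)$ satisfies*
$$1-C\epsilon\le\underline\Gamma(\eta)\le\overline\Gamma(\eta)\le1+C\epsilon.$$
3. *If $m$ is even, every convergent $\eta$ satisfies*
$$\underline\Gamma(\eta)\ge c\,n^{a/(a+1)}.$$
*Conversely, $\overline\Gamma(\eta)\le Cn^{a/(a+1)}$ for all $\eta<\eta_c$ close enough to $\eta_c$. Moreover, $\eta_c-2\asymp\lambda_\star$.*

**Corollary 2 (Beats at the edge of stability).** *On the same event, take $\eta=\eta_c$. There is $b>0$ such that the following holds for all large $t$. If $m$ is odd, $F(\theta_t)$ and $R(\theta_t)$ both equal $(1+O(\epsilon))b$. If $m$ is even, there are $\omega\asymp\lambda_\star$ and a phase $\varphi$ with*
$$F(\theta_t)\asymp b\left(\cos^2(\omega t+\varphi)+\lambda_\star\right),\qquad R(\theta_t)\asymp b. \tag{3}$$

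### 3.3 Discussion

**Role of the stopping rule.** By (3), the error in the even case still aligns substantially with $e_1$ at the crest of each beat. A level set, however, is first reached in a trough. The lower bound concerns this first hit, which is the stopping rule of Beugnot et al. (2022). The proof is unchanged if the loss is inspected only at the end of each epoch.

**Stability beyond the full-batch threshold.** For even $m$, the iteration converges for $2\le\eta<2+c\lambda_\star$, where full-batch descent with the same learning rate does not.

**Scope.** As in the full-batch theorem, the bounds apply below a level $\alpha_1$ that depends on the problem, on $\eta$ and on $\theta_0$. We do not estimate $\alpha_1$. The number of batches is fixed as $n$ grows, the learning rate is constant, and the data are not reshuffled.

### 3.4 Sketch of proof for the main result

This subsection is heuristic. The proof is in Appendix A.

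**The oscillation as label noise.** Near $\eta=2$, the error contains a term $(-1)^tXe_1$. If $m$ is odd, sample $i$ sees this term with opposite signs in consecutive epochs, and its effect on the slow directions cancels. If $m$ is even, the sample always sees $(-1)^{k(i)}Xe_1(x_i)$. These are fixed random labels, and the iteration begins to fit them.

**The time scale.** After $t$ steps, a fraction $t^{1/a}/n$ of these labels has been fitted. The fitted part acts against the oscillation, at a relative rate of the same order. It reverses $X$ when $t\cdot t^{1/a}/n\approx1$, that is, when $t\approx1/\lambda_\star$. The process then repeats with the opposite sign.

**Making this rigorous.** A Fourier transform over the cycle reduces the eigenvalue problem to one scalar equation, which is present only for even $m$. The main difficulty is that $M$ is not normal and has many eigenvalues within $O(n^{-a})$ of $1$. We control their whole invariant subspace by an induction along a flag of invariant subspaces.

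## 4. Comparison with Results in Kernel Regression

The number $\lambda_\star$ solves $n^{-1}\operatorname{tr}T(T+\lambda)^{-1}\asymp\lambda$. It is the minimax rate of kernel regression with noise of unit variance, and $1/\lambda_\star$ is the corresponding optimal stopping time (Raskutti et al., 2014). In Theorem 1 it appears without any assumption on the labels, because the algorithm generates the noise itself.

The theorem also covers the more general test loss $R_U(\theta)=\frac12\|\theta-\nu^\star\|_U^2$ of Beugnot et al. (2022). Suppose, as they do, that $U$ has norm $1$ and condition number $\kappa_U$ on $\mathcal H_n$, and that $R_U(\theta^\star)\le\alpha/4$. The triangle inequality gives
$$\frac{R(\theta)}{2\kappa_U}-\frac\alpha4\le R_U(\theta)\le2R(\theta)+\frac\alpha2 .$$
The separation between odd and even $m$ therefore holds whenever $\kappa_U$ is bounded, including the case $U=I$ used for classification. It concerns this proxy, and is not a lower bound on the classification error itself.

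## 5. Conclusion

Three batches preserve the benefit of large learning rates, while two or four lose a factor $n^{a/(a+1)}$, although all these batches approximate the covariance about equally well. It remains to determine how fast $m$ may grow with $n$ before parity stops mattering, and what happens under reshuffling.

## Appendix A. Proof of the main result

Sections A.1–A.3 reduce the problem to a scalar equation. Sections A.4 and A.5 study the two kinds of eigenvalues near $1$, and Section A.6 concludes. Throughout, $n$ is large, and $o(\cdot)$ refers to $n\to\infty$, uniformly in all variables except $(a,\Lambda,m)$. Spaces are complexified, and inner products are linear in the second argument.

### A.1 Definitions and preliminary estimates

**Lemma 3 (Top eigenvector).** *We have $u_1(i)^2\asymp1/n$ for all $i$, and $\sigma_2\le1-\Lambda^{-2}$.*

*Proof.* By the Perron–Frobenius theorem we may take $u_1>0$. Since $u_1=Ku_1/n$, its coordinates are within a factor $\Lambda^2$ of each other. Also $u_1(i)^2\le G_{ii}\le\Lambda/n$. Hence $G-\Lambda^{-2}u_1u_1^\top$ has nonnegative entries and the positive eigenvector $u_1$. Its spectral radius is therefore $1-\Lambda^{-2}$, and $\sigma_2$ is one of its eigenvalues. ∎

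**Spectral sums.** The weights $\mu_l=\sum_iu_1(i)^2u_l(i)^2$ satisfy $\mu_l\asymp1/n$ and $\sum_l\mu_l=1$. Let
$$\Omega=\{w\in\mathbb C:\ 0<|w|\le n^{-1/4},\ |\arg w|\le5\pi/6\}.$$
For $w\in\Omega$ we have $|\sigma+w|\asymp\sigma+|w|$ for all $\sigma\ge0$, and we define
$$d=d(w)=\frac{|w|^{-1/a}}n,\qquad\psi(w)=\sum_l\frac{\mu_l\sigma_l}{\sigma_l+w},\qquad J(w)=\sum_l\frac{\mu_l\sigma_l}{|\sigma_l+w|^2}.$$
Note that $d(\lambda_\star)=\lambda_\star$, that $\epsilon^2=o(d)$ on $\Omega$, and that $\operatorname{Im}\psi(w)=-J(w)\operatorname{Im}w$.

By monotonicity, $\sigma_l\lesssim l^{-a}$ for all $l\le n$. If $|w|\ge n^{-a}$, the indices with $\sigma_l\asymp|w|$ have $\mu$-mass of order $d$. Splitting the sums at $l=|w|^{-1/a}$ gives

$$\frac1n\sum_l\frac{\sigma_l}{|\sigma_l+w|}\lesssim d,\qquad\text{and, if }|w|\ge n^{-a},\qquad J(w)\asymp\frac d{|w|}=\Big(\frac{\lambda_\star}{|w|}\Big)^{1+1/a}. \tag{4}$$

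**Fourier transform over the cycle.** Let $\zeta=e^{2\pi\mathrm i/m}$, $\xi_i=\zeta^{k(i)}$ and $W=\operatorname{diag}(\xi_i)$. For $v=(v_0,\dots,v_{m-1})\in\mathcal H_n^m$, define
$$\pi_tv=\sum_j\zeta^{jt}v_j,\qquad Av=\sum_jW^jSv_j,\qquad(Zv)_j=\zeta^jv_j,$$
and set
$$\widehat M=Z^{-1}(I-\eta A^*A),\qquad N=(\widehat M-I)/\eta.$$
Direct computation gives $P_tA=P_tS\pi_t$, $\pi_tA^*=mS^*P_t$ and $\pi_{t+1}=\pi_tZ$. Thus $\pi_tA^*A=T_t\pi_t$, so the unitary map $v\mapsto m^{-1/2}(\pi_kv)_k$ conjugates $A^*A$ to $\operatorname{diag}(T_k)$. Moreover,

$$r_t=\pi_t\widehat M^tv\quad\text{whenever }r_0=\pi_0v. \tag{5}$$

A *mode* is a nonzero eigenvalue $z=1+\eta w$ of $\widehat M$ with $-\pi/m<\arg z\le\pi/m$. We claim that $z\mapsto z^m$ maps the modes bijectively to the nonzero eigenvalues of $M$, and that $\pi_0$ maps the generalized eigenspace of $z$ onto that of $z^m$.

Indeed, $\pi_0$ is onto and $\pi_0\widehat M^m=M\pi_0$. The shift $(\Sigma v)_j=v_{j-1}$ satisfies $\pi_0\Sigma=\pi_0$ and $\widehat M\Sigma=\zeta^{-1}\Sigma\widehat M$. So the generalized eigenspaces of $z$ and $\zeta z$ have the same image under $\pi_0$. This image is nonzero: by (5), an eigenvector with $\pi_0v=0$ would have $\pi_tv=0$ for all $t$, and hence $v=0$. This proves the claim.

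We write $v=(v_0,p)$ with $p=(v_j)_{j\ne0}$, and $Av=Sv_0+Bp$. Let $E_j$ be the vector with $e_1$ in slot $j$ and zero elsewhere. Let $\Pi_l$ be the orthogonal projection onto the span of $u_1,\dots,u_l$, and put $Q(w)=B^*G(G+w)^{-1}B$.

### A.2 Concentration for the random batches

**Lemma 4.** *With probability at least $1-C/\log n$, for all $w\in\Omega$, $j,j'\ne0$ and $l\le n$:*

- *(a) $\|A^*A-I\otimes T\|\le\epsilon$, and hence $\|T_k-T\|\le\epsilon$ for all $k$;*
- *(b) $\|Q(w)\|\lesssim\min(1,d)$ and $\langle E_j,Q(w)E_{j'}\rangle=\delta_{jj'}\psi(w)+o(\min(1,d))$;*
- *(c) $\|(T+w)^{-1}S^*B\|_{\rm HS}^2\lesssim d/|w|$;*
- *(d) $\|\Pi_lBE_j\|^2=\mu_1+\dots+\mu_l+O(\sqrt l\log^2n/n)$.*

*Proof.* For an $n\times n$ matrix $H$, let $\Delta(H)=B^*HB-I\otimes S^*\operatorname{diag}(H)S$. We use the Hilbert norm $\|X\|_\sharp^2=\|X\|_{\rm HS}^2+|\operatorname{tr}X|^2$.

**Second moment.** The block $(j,j')$ of $\Delta(H)$ is $\sum_{i,i'}\xi_i^{-j}\xi_{i'}^{j'}c_{ii'}$, where the terms $i=i'$ are omitted if $j=j'$. Here $c_{ii'}=n^{-1}H_{ii'}\phi(x_i)\otimes\phi(x_{i'})$, so $\|c_{ii'}\|_\sharp\lesssim|H_{ii'}|/n$.

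For $j\not\equiv0$ we have $\sum_i\xi_i^j=0$. So, given the batches of $s$ other samples, the conditional mean of $\xi_i^j$ is $-1/(n-s)$ times the sum of their $\xi^j$. Hence a monomial in at most four distinct $\xi_i$ has mean $O(1/n)$ if some exponent is nonzero modulo $m$. Applying the formula twice, the mean is $O(1/n^2)$ if four exponents are nonzero.

Expanding the square, the terms $i\ne i'$ therefore have second moment at most a constant times
$$\sum_{i,i'}\|c_{ii'}\|_\sharp^2+\frac1n\sum_i\Big(\sum_{i'}\big(\|c_{ii'}\|_\sharp+\|c_{i'i}\|_\sharp\big)\Big)^2+\frac1{n^2}\Big(\sum_{i,i'}\|c_{ii'}\|_\sharp\Big)^2 .$$
The terms $i=i'$, when present, contribute at most a constant times $\sum_i\|c_{ii}\|_\sharp^2+n^{-1}(\sum_i\|c_{ii}\|_\sharp)^2$. By Cauchy–Schwarz, $\mathbb E\|\Delta(H)\|_\sharp^2\lesssim\|H\|_{\rm HS}^2/n^2$.

**Uniformity.** We use the Rademacher–Menshov argument. For a dyadic interval $\mathcal I\subset\{1,\dots,n\}$, let $\Pi_{\mathcal I}=\sum_{l\in\mathcal I}u_lu_l^\top$. Each set $\{1,\dots,l\}$ is a disjoint union of $O(\log n)$ such intervals. Hence
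$$\mathbb E\max_l\frac{\|\Delta(\Pi_l)\|_\sharp^2}l\lesssim\log n\sum_{\mathcal I}\frac{\mathbb E\|\Delta(\Pi_{\mathcal I})\|_\sharp^2}{\max\mathcal I}\lesssim\frac{\log n}{n^2}\sum_{\mathcal I}\frac{|\mathcal I|}{\max\mathcal I}\lesssim\frac{\log^3n}{n^2}.$$
By Markov's inequality, with the stated probability, $\|\Delta(\Pi_l)\|_\sharp\le\sqrt l\log^2n/n$ for all $l$.

For smooth $h$ with $h(0)=0$, write $h(G)=\int_0^1h'(\sigma)\Pi_{l(\sigma)}\,\mathrm d\sigma$, where $l(\sigma)$ counts the eigenvalues above $\sigma$. Then

$$\|\Delta(h(G))\|_\sharp\lesssim\frac{\log^2n}n\int_0^1|h'(\sigma)|\min\big(\sqrt n,\sigma^{-1/(2a)}\big)\,\mathrm d\sigma. \tag{6}$$

**Consequences.** If $H=\sum_lh_lu_lu_l^\top$, then $S^*\operatorname{diag}(H)S$ has trace norm at most $\Lambda n^{-1}\sum_l|h_l|$, and its $(e_1,e_1)$ entry is $\sum_l\mu_lh_l$. Taking $H=\Pi_l$ gives (d).

Taking $H=I$ gives $\|B^*B-I\otimes T\|\le\epsilon/2$. Taking $H=G$ gives $\|S^*B\|^2=\|B^*GB\|\lesssim\log^2n/n$. These two bounds prove (a).

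For $h(\sigma)=\sigma/(\sigma+w)$, the right side of (6) is $O(\min(\epsilon,\,d\,|w|^{1/(2a)}\log^2n))=o(\min(1,d))$. With (4), this proves (b), as well as $\operatorname{tr}Q(|w|)\lesssim d$. Finally, the left side of (c) equals $\operatorname{tr}B^*G|G+w|^{-2}B\lesssim|w|^{-1}\operatorname{tr}Q(|w|)$. ∎

From now on we work on this event, and the argument is deterministic.

### A.3 Reduction to a scalar equation

Let $\rho$ be the spectral radius of $\widehat M$, so that $\eta$ is convergent exactly when $\rho<1$.

Let $G_<=\sum_{k'<k}P_kGP_{k'}$, which is nilpotent. The vector $y=\sum_{k<m}P_kSr_k$ satisfies $y=Sr_0-m\eta G_<y$ and $r_0-r_m=m\eta S^*y$. Therefore

$$I-M=m\eta\,S^*(I+m\eta G_<)^{-1}S. \tag{7}$$

In particular $\det(I-M)=\prod_l(m\eta\sigma_l)\le(C_0\eta n^{-a})^n$ for a constant $C_0$. So $M$ has an eigenvalue within $C_0\eta n^{-a}$ of $1$, and $\rho\ge1-C_0\eta n^{-a}$.

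Call a mode *outer* if $|z|\ge1-C_0\eta n^{-a}$. All modes of modulus $\rho$ are outer. For $\eta\le4$ and $0\le s\le1/\eta$, expanding $|z|^2$ shows that

$$|z|\ge1-\eta s\quad\Longrightarrow\quad\operatorname{Re}w\ge-s-2|w|^2. \tag{8}$$

**Lemma 5 (Location of the outer modes).** *Every $\eta<2/(1+\epsilon)$ is convergent, and no $\eta\ge2+5\epsilon$ is. For $\eta\le2+5\epsilon$, an outer mode either satisfies $|w|\lesssim\epsilon$, or is a* flip *mode, meaning that $m$ is odd, $\eta=2+O(\epsilon)$ and $z^m=-1+O(\epsilon)$.*

*Proof.* If $\eta<2/(1+\epsilon)$, step $k$ strictly decreases $\|r\|$ unless $T_kr=0$. The $T_k$ have no common kernel, so $\|M\|<1$.

By Lemma 4(a), $\widehat M$ is within $\eta\epsilon$ of a normal operator with eigenvalues $\zeta^{-j}(1-\eta\sigma_l)$. Its eigenvalues thus lie in the discs of radius $\eta\epsilon$ around these points, and an isolated disc contains at least one of them. If $\eta\ge2+5\epsilon$, then $\eta-2>2\eta\epsilon$. By Lemma 3, the disc around $1-\eta$ is then isolated and lies outside the unit disc.

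Now let $\eta\le2+5\epsilon$. An outer mode lies in a disc with $|1-\eta\sigma_l|\ge1-2\eta\epsilon$.

- If $1-\eta\sigma_l>0$, then $|z\zeta^j-1|\le3\eta\epsilon$. The condition on $\arg z$ forces $j=0$, so $|w|\le3\epsilon$.
- Otherwise $l=1$, $\eta=2+O(\epsilon)$ and $z=-\zeta^{-j}+O(\epsilon)$. For odd $m$ this is a flip mode. For even $m$, the number $-\zeta^{-j}$ is an $m$-th root of unity, so it equals $1$ and $|w|\lesssim\epsilon$. ∎

Assume from now on that $\eta\le2+5\epsilon$. Take any $w\in\Omega$ and any $v=(v_0,p)$, and put $z=1+\eta w$ and $f=(f_0,f')=Z(w-N)v$. Since $ZN=(I-Z)/\eta-A^*A$, eliminating $v_0$ gives

$$v_0=(T+w)^{-1}(f_0-S^*Bp),\qquad\mathcal L(w)p=g, \tag{9}$$

where
$$\mathcal L(w)=\frac{zZ-I}\eta+B^*B-Q(w),\qquad g=f'-B^*S(T+w)^{-1}f_0 .$$

Up to an error $O(\epsilon+d)$, the operator $\mathcal L(w)$ is diagonal with entries $(z\zeta^j-1+\eta\sigma_l)/\eta$, for $j\ne0$. By Lemma 3, these entries have modulus $\gtrsim1/\eta$ unless $\zeta^j=-1$ and $l=1$. This exception exists only for even $m$.

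For even $m$, put $E=E_{m/2}$ and write $p=\beta E+q$ with $q\perp E$. For odd $m$, put $E=0$, $\beta=0$ and $q=p$. Suppose that $|w|\ge Ln^{-a}$ for a large constant $L$, so that $d\le L^{-1/a}$ is small. Then the compression of $\mathcal L(w)$ to $E^\perp$ has an inverse of norm $O(\eta)$. Consequently

$$\|q\|\lesssim\eta\big(\|g\|+(\epsilon+d)|\beta|\big),\qquad\text{and, for even }m,\qquad|\chi(w)\beta|\lesssim\|g\|, \tag{10}$$

where $-\chi$ is the Schur complement of that compression. The function $\chi$ is analytic. Using $\|BE\|=1$, Lemma 4(b) and $\epsilon^2=o(d)$, we find

$$\chi(w)=\frac2\eta-1+w+\psi(w)+O(d^2)+o(d). \tag{11}$$

If $|\operatorname{Im}w|\ge|w|/2$, taking imaginary parts and using (4) gives

$$|\chi(w)|\ge|\operatorname{Im}w|\,\big(|1-J(w)|-\vartheta J(w)\big),\qquad\vartheta=Cd+o(1). \tag{12}$$

Fix $L\ge\max(1,4C_0)$ so large that these estimates hold with $\vartheta\le1/4$. An outer mode that is not a flip mode is called *slow* if $|w|\le Ln^{-a}$, and *resonant* otherwise.

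### A.4 The resonant modes

**Lemma 6.** *Suppose that $\rho\le1$ and that a resonant mode exists. Then $m$ is even, $\eta-2\asymp\lambda_\star$, and the resonant modes form one pair $z,\bar z$ of simple eigenvalues with $\arg z\asymp\lambda_\star$.*

*Let $\Pi_\star$ be the spectral projection of $T$ onto $[c\lambda_\star,1]$, with $c$ small enough. There is an eigenvector $v$ for $z$ such that, for all $\gamma\in\mathbb C$ and all $t$, the vector $r=\operatorname{Re}(\gamma\pi_tv)$ satisfies*

$$\|r\|\asymp\|\Pi_\star r\|\asymp|\gamma|,\qquad\|r\|_T^2\asymp(\operatorname{Re}\gamma)^2+\lambda_\star|\gamma|^2. \tag{13}$$

*Proof.* **Location.** Since $|z|\le1$, (8) gives $0\le-\operatorname{Re}w\le C_0n^{-a}+2|w|^2\le|w|/2$. Thus (9)–(12) apply. An eigenvector has $f=0$ and $g=0$. If $\beta=0$, then (10) and (9) give $v=0$. Hence $m$ is even and $\chi(w)=0$.

By (12), $|1-J(w)|\le J(w)/4$, so $|w|\asymp\lambda_\star$ by (4). It follows that $\vartheta=o(1)$, $J(w)=1+o(1)$ and $\operatorname{Re}w=o(\lambda_\star)$. The real part of (11) now gives
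$$1-\frac2\eta=\sum_l\frac{\mu_l\sigma_l^2}{|\sigma_l+w|^2}+o(\lambda_\star)\asymp\lambda_\star .$$
Since $M$ is real, $\bar z$ is also a mode. We may thus take $\operatorname{Im}w>0$, and then $\arg z\asymp\lambda_\star$.

**Uniqueness.** Let $w,w'$ be resonant with positive imaginary parts, possibly equal. The error term in (11) is analytic and $o(\lambda_\star)$ within distance $c\lambda_\star$ of the segment $[w,w']$. By Cauchy's estimate, its derivative on the segment is $o(1)$.

Put $b_l=1/(\sigma_l+w)$ and $b_l'=1/(\sigma_l+w')$. The divided difference of $\chi$ at $(w,w')$ equals $1-\sum_l\mu_l\sigma_lb_lb_l'+o(1)$. Its real part is
$$1-\frac{J(w)+J(w')}2+\frac12\sum_l\mu_l\sigma_l\big|b_l-\overline{b_l'}\big|^2+o(1)\gtrsim1 .$$
For the last inequality, keep the indices with $\sigma_l\asymp\lambda_\star$. They have $\mu$-mass of order $\lambda_\star$ and satisfy $|b_l-\overline{b_l'}|\asymp1/\lambda_\star$.

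Hence $w=w'$ and $\chi'(w)\ne0$. Near $w$, the characteristic polynomial of $N$ is $\chi$ times a nonvanishing analytic function, so the eigenvalue is simple.

**Shape of the eigenvector.** Normalize $\beta=1$. By (10), $\|q\|\lesssim\epsilon$. By (9) and Lemma 4,
$$\|v_0\|\lesssim1,\qquad\|v_0\|_T^2=\|G(G+w)^{-1}Bp\|^2\lesssim\|Q(|w|)\|\lesssim\lambda_\star .$$
Since $\pi_tv=(-1)^te_1+v_0+O(\epsilon)$ and $\epsilon^2=o(\lambda_\star)$, we get

$$\|r\|\lesssim|\gamma|,\qquad\|r\|_T=|\operatorname{Re}\gamma|+O\big(\sqrt{\lambda_\star}\,|\gamma|\big). \tag{14}$$

The vector $BE=W^{m/2}u_1$ is real. With $s_l=\langle u_l,BE\rangle$, (9) and Lemma 4(c) give
$$v_0=-\sum_l\frac{\sqrt{\sigma_l}\,s_l}{\sigma_l+w}\,e_l+O(\epsilon).$$
Let $l_\star=\lceil n^{1/(a+1)}\rceil$, and consider the index blocks $(l_\star,2l_\star]$ and $(Dl_\star,2Dl_\star]$. Choose the integer constant $D$ so that each eigenvalue in the first block is at least twice each eigenvalue in the second. On both blocks $\sigma_l\asymp\lambda_\star$, and the sum of the $s_l^2$ over each block is of order $\lambda_\star$ by Lemma 4(d).

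The values of $\arg(\sigma_l+w)$ at two indices from different blocks differ by an angle in $[c,\pi/2]$. Hence, throughout at least one of the blocks, $|\operatorname{Re}(\gamma/(\sigma_l+w))|\gtrsim|\gamma|/\lambda_\star$. Summing squares over that block gives $\|\Pi_\star r\|\gtrsim|\gamma|$, and thus $\|r\|_T^2\gtrsim\lambda_\star|\gamma|^2$. Together with (14), this proves (13). ∎

### A.5 The slow modes

Eigenvectors of slow modes could be nearly parallel, so it is not enough to estimate them one at a time. The next proof uses the fact that $N$ is almost symmetric for the indefinite form $\langle u,Zv\rangle$. It is inspired by the notion of spectral points of positive type (Langer et al., 1997).

**Lemma 7 (The slow subspace).** *Let $\mathcal V$ be the sum of the generalized eigenspaces of the slow modes. If $v\in\mathcal V$ and $r_t=\pi_t\widehat M^tv$, then*
$$\|r_t\|_T^2\lesssim n^{-a}\|r_t\|^2,\qquad\text{and}\qquad\|r_t\|\asymp\|r_{t'}\|\ \text{ whenever }|t-t'|\le n^a .$$

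*Proof.* Let $\lambda=L'n^{-a}$, where the constant $L'\ge L$ will be taken large. Until the last paragraph, implicit constants do not depend on $L'$, though the threshold on $n$ may.

We use (9) with $w=\mathrm i\lambda$, so that $d=L'^{-1/a}$. For any $v$, put $[v]=\|v\|+\|Nv\|/\lambda$. Then $\|f\|\le\lambda[v]$. By Lemma 4(c) and $n\lambda\to0$, the map $f\mapsto g$ has Hilbert–Schmidt norm $\lesssim\sqrt n+\sqrt{d/\lambda}\lesssim\sqrt{d/\lambda}$. For even $m$, (12) and (4) give $|\chi(\mathrm i\lambda)|\gtrsim d$. So (9) and (10) yield, for either parity,

$$\|q\|\lesssim\eta\|g\|,\qquad\|g\|\lesssim\sqrt{\lambda d}\,[v],\qquad\|p\|+\|v_0\|_T\lesssim\sqrt{\lambda/d}\,[v]. \tag{15}$$

Next, $ZN-(ZN)^*=(Z^*-Z)/\eta$, and this operator vanishes on the slots where $\zeta^j=\pm1$. Writing $q(v)$ for the $q$-component of $v$, we obtain

$$\langle u,ZNv\rangle-\langle ZNu,v\rangle=\eta^{-1}\langle q(u),(Z^*-Z)q(v)\rangle=O(\lambda d\,[u][v]). \tag{16}$$

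Choose invariant subspaces $\{0\}=\mathcal V_0\subset\mathcal V_1\subset\dots\subset\mathcal V$ with $\dim\mathcal V_i=i$, and let $N_i$ be the restriction of $N$ to $\mathcal V_i$. The following two steps show by induction that $\|N_i\|\le\lambda/4$.

**Step 1: if $\|N_i\|\le\lambda/4$, then $\|N_{i+1}\|\le\lambda$.** For $u\in\mathcal V_i$, (15) gives $\|Zu-u\|=o(\|u\|)$. Pick a unit vector $v\in\mathcal V_{i+1}$ orthogonal to $Z\mathcal V_i$. Then $|\langle u,v\rangle|=o(\|u\|)$ for all $u\in\mathcal V_i$. In particular, $v$ and $\mathcal V_i$ span $\mathcal V_{i+1}$.

Write $Nv=w_0v+u$ with $u\in\mathcal V_i$ and $|w_0|\le Ln^{-a}$. Since $\langle ZNu,v\rangle=0$, (16) gives
$$\tfrac12\|u\|^2\le|\langle u,Zu\rangle|\le|w_0|\|u\|+C\lambda d\,\|u\|\,[v].$$
Thus $\|Nv\|\le3Ln^{-a}+Cd(\lambda+\|Nv\|)$. For $L'$ large, this implies $\|Nv\|\le\lambda/4$. Since $v$ is almost orthogonal to $\mathcal V_i$, we conclude that $\|N_{i+1}\|\le\lambda$.

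**Step 2: if $\|N_i\|\le\lambda$, then $\|N_i\|\le\lambda/4$.** Let $Z_i$ be the compression of $Z$ to $\mathcal V_i$. By (15), $\|Z_i-I\|\lesssim\lambda/d$. On $\mathcal V_i$, the map $v\mapsto f$ has norm at most $2\lambda$, so $v\mapsto q$ has Hilbert–Schmidt norm $\lesssim\eta\sqrt{\lambda d}$. The identity in (16) then gives $\|Z_iN_i-(Z_iN_i)^*\|_{\rm HS}\lesssim\lambda d$. Hence
$$\|N_i-N_i^*\|_{\rm HS}\lesssim\lambda d+\sqrt n\,\lambda^2/d\lesssim\lambda d .$$
In a Schur basis, $N_i$ is triangular with diagonal entries of modulus at most $Ln^{-a}$. Its strictly triangular part has norm at most $\|N_i-N_i^*\|_{\rm HS}$. Therefore $\|N_i\|\le\lambda(L/L'+Cd)\le\lambda/4$ for $L'$ large.

**Conclusion.** Fix $L'$. For $v\in\mathcal V$ we now have $\|Nv\|\lesssim n^{-a}\|v\|$, and (15) gives $\|p\|^2+\|v_0\|_T^2\lesssim n^{-a}\|v\|^2$. Thus $\|\pi_tv\|\asymp\|v\|$, $\|\pi_tv\|_T^2\lesssim n^{-a}\|v\|^2$ and $\|\widehat Mv\|=(1+O(n^{-a}))\|v\|$. Both claims follow. ∎

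**Lemma 8 (Slow modes are stable).** *There is a constant $c_0>0$ such that, for $1\le\eta\le2+5\epsilon$, every slow mode satisfies $|z|\le1-c_0\sigma_n$.*

*Proof.* Otherwise there is a sequence of instances with $n\to\infty$, each satisfying the conclusions of Lemma 4, and slow modes with $|z|\ge1-o(\sigma_n)$. By (7), $\|(I-M)^{-1}\|\lesssim1/\sigma_n$, so $|w|\gtrsim\sigma_n$. Then (8) gives $\operatorname{Re}w\ge-o(|w|)$, and so $w\in\Omega$.

**The vector $p$ is carried by $e_1$.** Let $v$ be an eigenvector. By (9), $p\ne0$, and we normalize $\|p\|=1$. Again by (9), $\|v_0\|_T\lesssim1$ and $\|wv_0\|\lesssim\sqrt{|w|}$. Thus $\|v\|^2\lesssim1/\sigma_n$, and $h=A^*Av=(I-zZ)v/\eta$ has norm of order $1$.

Expanding $|z|^2\|v\|^2=\|v-\eta h\|^2$ gives $2\|Av\|^2\le\eta\|h\|^2+o(1)$. Since $\|h\|^2=\langle Av,Ah\rangle\le\|Av\|\|Ah\|$, we obtain
$$\sum_j\|h_j\|_T^2=\|Ah\|^2+o(1)\ge\frac2\eta\|h\|^2-o(1).$$
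As $\sigma_1=1$, $\sigma_2\le1-\Lambda^{-2}$ and $\eta\le2+o(1)$, this forces $\eta\to2$ and puts every $h_j$ within $o(1)$ of $\mathbb Ce_1$. Hence $p=\sum_{j\ne0}\gamma_jE_j+o(1)$.

**The spectrum would have to be flat.** Along a subsequence, fix $j\ne0$ with $|\gamma_j|\gtrsim1$. The operator $\mathcal L(w)$ is uniformly bounded. By Lemma 4, the equation $\langle E_j,\mathcal L(w)p\rangle=0$ reads $(\zeta^j-1)/2+1-\psi(w)=o(1)$. Equivalently,
$$\sum_l\mu_lb_l=\zeta^j+o(1),\qquad b_l=\frac{\sigma_l-w}{\sigma_l+w}.$$
Since $\operatorname{Re}w\ge-o(|w|)$, we have $|b_l|\le1+o(1)$ uniformly in $l$. It follows that $\sum_l\mu_l|b_l-\zeta^j|^2\to0$.

As $\mu_l\asymp1/n$, we can choose $l\le cn$ and $l'\in[n/4,n/2]$ with $b_l,b_{l'}\to\zeta^j$, where $c$ is so small that $\sigma_l\ge2\sigma_{l'}$. Since $\zeta^j\ne1$, both $\sigma_l/w$ and $\sigma_{l'}/w$ tend to $(1+\zeta^j)/(1-\zeta^j)$. This limit is nonzero, because $\sigma_{l'}\gtrsim n^{-a}\gtrsim|w|$. So $\sigma_l/\sigma_{l'}\to1$, a contradiction. ∎

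Decreasing $c_0$, we may assume that $c_0\sigma_n\le C_0n^{-a}$. The bound of Lemma 8 then also holds for the modes that are not outer.

### A.6 Combining the estimates

We now prove Theorem 1 and Corollary 2. Lemma 5 gives $|\eta_c-2|\le5\epsilon$, and $\rho=1$ at $\eta_c$ by continuity.

Consider any $\eta$ with $\rho\le1$. By Assumption 3, $\liminf_t\|r_t\|/\rho^t>0$. Decompose $r_0$ along the generalized eigenspaces of $M$. For all large $t$, the part of $r_t$ that does not come from outer modes has norm at most $n^{-a}\|r_t\|$. If $\rho<1$, then $\tau\to\infty$ as $\alpha\to0$, so only large times matter.

**Small learning rates.** If $\eta\le2-C\epsilon$, Lemmas 5 and 6 show that all outer modes are slow. By Lemma 7,

$$2\alpha<\|r_{\tau-1}\|_T^2\lesssim n^{-a}\|r_{\tau-1}\|^2\lesssim n^{-a}\|r_\tau\|^2. \tag{17}$$

This proves part 1.

**Odd number of batches.** For $\eta=2+O(\epsilon)$, we have $M=(I-\eta T)^m+O(\epsilon)$. The symmetric operator $(I-\eta T)^m$ has a simple eigenvalue near $-1$, at distance $\gtrsim1$ from its other eigenvalues. So $M$ has exactly one eigenvalue $\kappa(\eta)$ near $-1$. It is real and simple, with left and right eigenvectors $e_1+O(\epsilon)$. The first-order perturbation formula gives $|\kappa'(\eta)|\lesssim1$.

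For $\eta\le\eta_c$ in this range there is no resonant mode, so Lemma 8 bounds all other modes by $1-c_0\sigma_n$. Therefore $\kappa(\eta_c)=-1$, and $\kappa(\eta)$ is strictly dominant for $\eta\in(\eta_c-c\sigma_n,\eta_c]$.

Each step maps $e_1+O(\epsilon)$ to $-e_1+O(\epsilon)$. Hence, for large $t$,
$$r_t/\|r_t\|=\pm e_1+O(\epsilon),\qquad\|r_{t+1}\|=(1+O(\epsilon))\|r_t\|.$$
Since $F(\theta_\tau)\le\alpha<F(\theta_{\tau-1})$, part 2 follows. At $\eta_c$, the norms $\|r_{km}\|$ converge to a positive limit, which gives the odd case of Corollary 2.

**Even number of batches: lower bound.** Let $\eta$ be convergent. There is no flip mode. If there is no resonant mode either, (17) applies. Otherwise, by Lemma 6, for large $t$,
$$r_t=r_t^{\rm s}+\operatorname{Re}(\gamma z^t\pi_tv)+O(n^{-a}\|r_t\|),$$
where $r^{\rm s}_t$ is a trajectory as in Lemma 7. Put $X_t=\|r_t^{\rm s}\|+|\gamma z^t|$.

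The first two terms cannot cancel. Indeed, $\|\Pi_\star r_t^{\rm s}\|^2\lesssim\|r_t^{\rm s}\|_T^2/\lambda_\star=o(\|r_t^{\rm s}\|^2)$. So (13) gives
$$|\gamma z^t|\lesssim\|r_t\|+o(\|r_t^{\rm s}\|),\qquad\|r_t^{\rm s}\|\lesssim\|r_t\|+|\gamma z^t|,$$
and hence $X_t\asymp\|r_t\|$.

Since $\arg z\asymp\lambda_\star$, there is a time $t<\tau$ with $\tau-t\lesssim1/\lambda_\star$ and $|\operatorname{Re}(\gamma z^t)|\lesssim\lambda_\star|\gamma z^t|$. We have $X_t\asymp X_\tau$, by Lemma 7 and because $1-|z|\lesssim n^{-a}$. The iteration has not stopped at time $t$, so (13) and Lemma 7 give
$$2\alpha<\|r_t\|_T^2\lesssim\lambda_\star X_t^2\lesssim\lambda_\star\|r_\tau\|^2 .$$
Thus $\underline\Gamma(\eta)\gtrsim1/\lambda_\star$.

**Even number of batches: upper bound.** For $\eta\le\eta_c$ close enough to $\eta_c$, we have $\rho>1-c_0\sigma_n$. By Lemma 8, the resonant pair then exists and is strictly dominant. Lemma 6 gives $\eta_c-2\asymp\lambda_\star$, and Assumption 3 gives $\gamma\ne0$. By (13), for large $t$,
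$$\|r_t\|^2\asymp|\gamma z^t|^2,\qquad\|r_t\|_T^2\asymp\big(\operatorname{Re}(\gamma z^t)\big)^2+\lambda_\star|\gamma z^t|^2 .$$
For $\eta<\eta_c$, this yields $R(\theta_\tau)\lesssim F(\theta_\tau)/\lambda_\star\le\alpha/\lambda_\star$, which completes part 3. For $\eta=\eta_c$ we have $|z|=1$, and the same display is (3). ∎
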